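# Arbitrage bounds with bid-ask spreads and an exponential lower bound for monotone linear programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Given bid and ask prices of vanilla calls, the sharp static-arbitrage upper bound on a basket call is the value of a linear-size linear program in which the quotes appear only in the objective. We show that if calls on pairs of assets are also quoted, programs of this form need exponential size to approximate the bound within any finite factor. For every large $n$ we give a market on $n$ assets with the following property. Every such program that yields valid bounds and has at most $2^{n^{1/13}}$ inequalities returns at least 2 on some arbitrage-free quotes whose sharp bound is 0. All these quotes equal 0, 1 or 2, and the program may have arbitrary real coefficients. The result follows from exponential lower bounds on the size of a single monotone linear program (a weak gate in the sense of Oliveira and Pudlák) for the clique function and for unsolvability of linear equations modulo 2. These bounds answer questions of Oliveira and Pudlák and of Hrubeš.

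*Keywords:* Option pricing, arbitrage bounds, bid-ask spreads, extended formulations, monotone linear programs, nonnegative rank

## 1. Introduction

A static-arbitrage upper bound on a European basket option is the cost of a portfolio of cash and quoted options that pays at least as much as the basket option in every state. When only vanilla calls are quoted, the sharpest such bound is well understood (Hobson, Laurence, and Wang (2005); d'Aspremont and El Ghaoui (2006)). Peña, Vera, and Zuluaga (2012) showed that the super-replicating portfolios then form a projection of a polyhedron of linear size. One small feasible region therefore serves for all quotes, and the bid and ask prices enter only through the objective.

When options on several assets are quoted, the general problem is NP-hard (see Bertsimas and Popescu (2002); d'Aspremont and El Ghaoui (2006)). One response is to generate constraints for the given quotes, as in Neufeld, Papapantoleon, and Xiang (2023). Another is to keep a fixed small linear program and accept a conservative bound, as in the relaxation of d'Aspremont and El Ghaoui (2006). The weakest guarantee one could ask of the second approach is that it recognize a worthless option: if the option can be super-replicated for free, the program should say so. Any finite approximation factor implies this guarantee, however fast the factor grows with the number of assets.

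The theory of extended formulations, begun by Yannakakis (1991), rules out small exact formulations of many polytopes (Fiorini et al. (2015); Rothvoss (2017); Göös, Jain, and Watson (2018)). It also rules out many approximate ones (Braun et al. (2015); Chan et al. (2016); Kothari, Meka, and Raghavendra (2017)). For recent advances, including semidefinite formulations, see Kothari and Lin (2026) and arXiv:2612.35578. To our knowledge, these results all concern a prescribed accuracy. That does not suffice here, because a program may hedge with arbitrarily large positions in options that cost nothing. Its gain per unit position can then be smaller than any accuracy fixed in advance.

This difficulty is known in complexity theory. Ask prices multiply only purchased quantities, so the value of the program is nondecreasing in the asks. It is thus a *monotone linear program* in the sense of Oliveira and Pudlák (2019). They showed that such programs simulate monotone Boolean circuits and real monotone span programs, and they asked for a superpolynomial lower bound for an explicit function. Hrubeš (2020) expressed the question in terms of $\min_{\varepsilon>0}\operatorname{rank}_+(W-\varepsilon)$ for explicit matrices $W$, and posed the related problem of bounding strictly positive factorizations. We are not aware of an earlier superpolynomial bound for either problem.

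In this article we prove exponential bounds for both, and deduce that small linear programs cannot recognize worthless basket options once pair calls are quoted. The main tool is a lifting lemma for nonnegative rank whose degree bound does not depend on $\varepsilon$ (Lemma 1). The lifting arguments of Chan et al. (2016) and Kothari et al. (2017) approximate the factors of a nonnegative factorization by low-degree functions, at the cost of an additive error. We instead change the underlying measure so that the high-degree terms vanish exactly.

Our bounds concern linear programs whose feasible region does not depend on the quotes. They do not apply to cutting-plane methods, to semidefinite programs, or to circuits that combine monotone linear programs of different types.

Section 2 defines the programs under study and states the results. Section 3 gives two consequences. Section 4 contains the proofs.

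## 2. Linear programs with bid-ask spreads

Consider $n$ assets with prices $s\in\mathbb R^n_+$ at a common maturity, and a zero interest rate. There are $m$ quoted options with payoffs $\varphi_1(s),\dots,\varphi_m(s)$, bid prices $\underline p\in\mathbb R^m$ and ask prices $\overline p\ge\underline p$. The quotes are *arbitrage-free* if some probability measure on $\mathbb R^n_+$ puts each expected payoff between its bid and its ask. The portfolios that super-replicate the equally weighted basket call with strike $\kappa$ form the set

$$
SR:=\Big\{(y,z)\in\mathbb R^m\times\mathbb R:\ z+\sum_{j=1}^m y_j\varphi_j(s)\ge\Big(\sum_{i=1}^n s_i-\kappa\Big)^+\ \text{ for all } s\in\mathbb R^n_+\Big\}.
$$

For any $P\subseteq\mathbb R^m\times\mathbb R$, put

$$
\begin{array}{rl}
U_P:=\inf & z+\overline p\cdot\overline y-\underline p\cdot\underline y\\
\text{s.t.} & (\overline y-\underline y,\,z)\in P\\
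& \overline y,\underline y\in\mathbb R^m_+.
\end{array}\tag{1}
$$

The sharp upper bound is $U:=U_{SR}$. If $P\subseteq SR$, then $U_P\ge U$ is a valid bound.

A set has *size at most $R$* if it is an affine image of a polyhedron defined by $R$ linear inequalities and any number of linear equations. The number of variables and the real coefficients are unrestricted. For vanilla quotes, Peña et al. (2012) show that $SR$ has size linear in the number of quotes.

### 2.1. A lifting lemma

The *nonnegative rank* $\operatorname{rank}_+(W)$ of a nonnegative matrix $W$ is the least number of nonnegative rank-one matrices that sum to $W$. We write $W-\varepsilon$ for the matrix obtained by subtracting $\varepsilon$ from each entry, and $[r]$ for $\{1,\dots,r\}$.

A function on $\{-1,1\}^r$ is a *conical junta of degree at most $k$* if it is a sum of nonnegative functions, each depending on at most $k$ coordinates.

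For a table $x\in\{-1,1\}^{r\times\ell}$ and a vector of pointers $\sigma\in[\ell]^r$, let $x_\sigma:=(x_{1\sigma_1},\dots,x_{r\sigma_r})$. The *pattern matrix* of $v:\{-1,1\}^r\to\mathbb R$ is

$$
W_v(\sigma,x):=v(x_\sigma).
$$

**Lemma 1.** *There is an absolute constant $\ell_0$ with the following property. Let $\ell\ge\max\{r^4,\ell_0\}$ and let $k\ge1$ be an integer. Let $v$ be a conical junta of degree at most $k_0$ on $\{-1,1\}^r$, and let $0<\varepsilon\le\min v$. If*

$$
\operatorname{rank}_+(W_v-\varepsilon)<\ell^k,
$$

*then $v-\varepsilon/3$ is a conical junta of degree at most $126k+k_0$.*

The lemma is tight up to the constants. If $v-\varepsilon$ is a conical junta of degree at most $k$, then each row of $W_v-\varepsilon$ is a nonnegative combination of indicators that fix at most $k$ entries of $x$. Hence $\operatorname{rank}_+(W_v-\varepsilon)\le\ell^{2k}$.

### 2.2. Monotone linear programs

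Let $E$ be a finite set. A *monotone linear program of size at most $R$* is a function

$$
\Phi(g)=\inf\{t+u\cdot g:\ (u,t)\in Q\},\qquad g\in\{0,1\}^E,\tag{2}
$$

where $Q\subseteq\mathbb R^E_+\times\mathbb R$ has size at most $R$. Infinite values are allowed. The program *separates* $F:\{0,1\}^E\to\{0,1\}$ if $\Phi(g^0)<\Phi(g^1)$ whenever $F(g^0)=0$ and $F(g^1)=1$. No margin is required.

We consider two monotone functions:

- $\mathrm{CLIQUE}_{n,M}$ takes a graph on $[n]$ and equals 1 if the graph has a clique on $M$ vertices.
- $\mathrm{XOR}_n$ takes a set of linear equations over $\mathbb F_2$, each in three of $n$ variables, and equals 1 if they have no common solution.

Let $M(n)$ be the largest even integer $M$ with $M(3M/2)^{12}\le n$.

**Theorem 2.** *There is a constant $c_0>0$ such that, for all sufficiently large $n$:*

*(a) every monotone linear program that separates $\mathrm{CLIQUE}_{n,M(n)}$ has size at least $n^{c_0n^{1/13}}$;*

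*(b) every monotone linear program that separates $\mathrm{XOR}_n$ has size at least $n^{c_0n^{1/5}}$.*

*The same bounds hold with a supremum in place of the infimum in (2).*

**Remark 1.** *By linear programming duality, the infimum and supremum forms cover the four types of weak gate of Oliveira and Pudlák (2019). The restriction $u\ge0$ is essential. Without it, programs of the form (2) simulate arbitrary Boolean circuits (see Hrubeš (2020)). Part (b) would then fail because of Gaussian elimination, and part (a) would imply $\mathrm{NP}\not\subseteq\mathrm{P/poly}$. In (1), the restriction comes from treating purchases and sales separately.*

### 2.3. A market with calls on pairs of assets

Let $\kappa=2n(M(n)-1)$. The quoted options are three vanilla calls on each asset and one call on each pair of assets, so $m=3n+\binom n2$. Each graph $G$ on $[n]$ defines the following quotes.

| Payoff | Bid | Ask |
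|---|---|---|
| $s_i$ | 2 | 2 |
| $(s_i-n)^+$ | 1 | 1 |
| $(s_i-2n)^+$ | 0 | 0 |
| $(s_i+s_j-2n)^+$, where $ij$ is an edge of $G$ | 0 | 2 |
| $(s_i+s_j-2n)^+$, where $ij$ is not an edge of $G$ | 0 | 0 |

The payoffs, and hence $SR$, do not depend on $G$. We write $U(G)$ and $U_P(G)$ for the values at these quotes.

**Theorem 3.** *Let $n$ be sufficiently large. The quotes of every graph $G$ are arbitrage-free, and either $U(G)=0$ or $U(G)\ge2$. For every $P\subseteq\mathbb R^m\times\mathbb R$ of size at most $2^{n^{1/13}}$ there are graphs $G$ and $H$ with*

$$
U(G)\ge2,\qquad U(H)=0,\qquad U_P(H)\ge U_P(G).
$$

*In particular, if $P\subseteq SR$, then $U(H)=0$ and $U_P(H)\ge2$.*

## 3. Some consequences

### 3.1. Positive spreads

The free hedge for the graph $H$ in Theorem 3 is simple. It has integer positions of size at most $2n$ (see Section 4.3). If the basket call is bid at 1, selling it against this hedge is an arbitrage. A small set $P\subseteq SR$ contains no hedge that makes the sale profitable. The failure persists when all asks and all spreads are positive.

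**Corollary 4.** *In the market of Section 2.3, let $n$ be sufficiently large and let $P\subseteq SR$ have size at most $2^{n^{1/13}}$. For every $\delta>0$ there are arbitrage-free quotes, with all spreads at least $\delta$, for which $0\le U\le4n^2\delta$ and $U_P\ge2$. Hence no finite $\Gamma$ satisfies $U_P\le\Gamma U$ for all arbitrage-free quotes with positive spreads.*

### 3.2. Strictly positive factorizations

Hrubeš (2020) defines the *strict rank* of a positive matrix as the least number of entrywise positive rank-one matrices that sum to it. It can be exponentially larger than the nonnegative rank on explicit matrices.

**Corollary 5.** *For every sufficiently large multiple $r$ of 3, there is an explicit matrix of positive integers with nonnegative rank at most $r^{13}$ and strict rank $r^{\Omega(r)}$.*

## 4. Proofs

### 4.1. Proof of Lemma 1.

We fix a suitable $\sigma$ and average a nonnegative factorization over the tables $x$ with $x_\sigma=\zeta$. The average uses two weights. The first makes every factor, on every small subcube, either zero or well spread. The second is close to 1 and makes every averaged factor a polynomial of exactly low degree. Multiplication by a weight preserves zeros. Consequently, on each leaf of a shallow decision tree, an averaged factor is either zero or a nearly constant polynomial of low degree. Such a function is a conical junta.

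The ingredients have precedents. The first weight is a matrix scaling (Sinkhorn (1964)), used in the spirit of Forster (2002). The decision trees adapt the junta approximations of Chan et al. (2016) and Kothari et al. (2017). The second weight comes from multiplying by a full parity and counting dimensions. That device goes back to Smolensky (1987) and is related to the rank method of Pitassi and Robere (2018).

We use the following notation. Expectations refer to the uniform measure on $X=\{-1,1\}^{r\times\ell}$. For $T\subseteq[r]\times[\ell]$, let $\chi_T(x)=\prod_{(i,j)\in T}x_{ij}$ and $\hat g(T)=\mathbb E[g\chi_T]$. A *transversal* is a set $T$ with at most one position in each row. For $I\subseteq[r]$, let $\sigma(I)=\{(i,\sigma_i):i\in I\}$ and $\zeta^I=\prod_{i\in I}\zeta_i$.

A *pattern* $\alpha$ assigns signs to the positions of a transversal, called its domain. We write $|\alpha|$ for the number of these positions, $I_\alpha$ for the set of their rows, and $1_\alpha$ for the indicator of the tables that agree with $\alpha$.

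*Proof of Lemma 1.* Every nonnegative function on $\{-1,1\}^r$ is a conical junta of degree at most $r$, so we may assume $126k<r$. Put $d=6k$ and $D=120k$. By hypothesis,

$$
v(x_\sigma)-\varepsilon=\sum_{j=1}^R a_j(\sigma)b_j(x),\qquad a_j,b_j\ge0,\qquad R+1\le\ell^k.\tag{3}
$$

Put $b_0\equiv1$. Unless stated otherwise, $j$ ranges over $0,\dots,R$.

**Claim 1.** *There is a function $\rho:X\to\mathbb R_+$, not identically zero, such that for every $j$ and every pattern $\alpha$ with $|\alpha|<d$,*

$$
\max_X\ \rho\, b_j1_\alpha\le\ell^{27k}\,\mathbb E[\rho\, b_j1_\alpha].
$$

Fix this $\rho$, which does not depend on $\sigma$. Call $(j,\alpha)$ *live* if $|\alpha|<d$ and $\rho b_j1_\alpha\not\equiv0$. For a live pair define

$$
\mu_{j,\alpha}:=\frac{\rho\, b_j1_\alpha}{\mathbb E[\rho\, b_j1_\alpha]}.
$$

Then

$$
\mathbb E\mu_{j,\alpha}=1,\qquad0\le\mu_{j,\alpha}\le\ell^{27k}.\tag{4}
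$$

**Claim 2.** *For at least three quarters of all $\sigma\in[\ell]^r$, there are families of patterns $\mathcal L_0,\dots,\mathcal L_R$ with the following properties.*

*(i) Each $\alpha\in\mathcal L_j$ has $|\alpha|<d$ and domain contained in $\sigma([r])$, and $\sum_{\alpha\in\mathcal L_j}1_\alpha\equiv1$.*

*(ii) If $\alpha\in\mathcal L_j$ and $(j,\alpha)$ is live, then*

$$
\sum_{\emptyset\ne I\subseteq[r]\setminus I_\alpha}|\hat\mu_{j,\alpha}(\sigma(I))|\le\tfrac14.
$$

*(iii) $\mathcal L_0$ consists of the empty pattern alone.*

**Claim 3.** *For at least half of all $\sigma\in[\ell]^r$, there is a function $w:X\to\mathbb R$ with $\mathbb E(w-1)^2\le2\ell^{-89k}$ and*

$$
\mathbb E[w\rho\, b_j\chi_{\sigma(I)}]=0\quad\text{for all } j \text{ and all } I\subseteq[r]\text{ with }|I|>D.\tag{5}
$$

Fix a $\sigma$ for which the conclusions of Claims 2 and 3 both hold. Define

$$
\lambda_j(\zeta):=\mathbb E[\,w\rho\, b_j\mid x_\sigma=\zeta\,],\qquad\zeta\in\{-1,1\}^r.
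$$

The coefficient of $\zeta^I$ in $\lambda_j$ is the expectation in (5). Thus $\lambda_j$ has degree at most $D$. Multiplying (3) by $w\rho$ and conditioning on $x_\sigma=\zeta$ gives

$$
(v-\varepsilon)\lambda_0=\sum_{j=1}^Ra_j(\sigma)\lambda_j.\tag{6}
$$

We show that every $\lambda_j$ is a conical junta of degree at most $D+d$. First observe that a polynomial $\sum_Ic_I\zeta^I$ of degree at most $D$ with $\sum_{I\ne\emptyset}|c_I|\le c_\emptyset$ is a conical junta of degree at most $D$, because it equals

$$
\Big(c_\emptyset-\sum_{I\ne\emptyset}|c_I|\Big)+\sum_{I\ne\emptyset}\big(|c_I|+c_I\zeta^I\big).\tag{7}
$$

By (i), each $\alpha\in\mathcal L_j$ fixes the coordinates in $I_\alpha$ of $\zeta=x_\sigma$, and the resulting subcubes partition $\{-1,1\}^r$. If $(j,\alpha)$ is not live, then $\lambda_j$ vanishes on the subcube of $\alpha$.

Suppose $(j,\alpha)$ is live, and write $\mu=\mu_{j,\alpha}$. The restriction of $\lambda_j$ to the subcube has degree at most $D$. It therefore equals

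$$
2^{|\alpha|}\,\mathbb E[\rho\, b_j1_\alpha]\sum_{I\subseteq[r]\setminus I_\alpha,\ |I|\le D}c_I\zeta^I,\qquad c_I:=\mathbb E[w\mu\chi_{\sigma(I)}].
$$

By (4), $\mathbb E\mu^2\le\ell^{27k}$. The Cauchy–Schwarz inequality gives

$$
|c_I-\hat\mu(\sigma(I))|\le\big(2\ell^{-89k}\ell^{27k}\big)^{1/2}=\sqrt2\,\ell^{-31k}.
$$

There are at most $2r^D\le2\ell^{30k}$ sets $I$ with $|I|\le D$. These errors thus sum to at most $3\ell^{-k}\le1/10$. Using (ii) and $\hat\mu(\emptyset)=1$, we obtain

$$
c_\emptyset\ge\tfrac9{10},\qquad\sum_{I\ne\emptyset}|c_I|\le\tfrac14+\tfrac1{10}\le\tfrac12c_\emptyset.\tag{8}
$$

By (7), the restriction is a conical junta of degree at most $D$. Multiplying it by the indicator of the subcube and summing over $\alpha\in\mathcal L_j$ shows that $\lambda_j$ is a conical junta of degree at most $D+d=126k$.

The pair $(0,\emptyset)$ is live because $\rho\not\equiv0$. By (iii) and (8), $\lambda_0$ is a positive multiple of a polynomial $q$ of degree at most $D$ whose constant coefficient is 1 and whose other coefficients have absolute sum at most $1/2$. By (7), both $q-\frac12$ and $\frac32-q$ are conical juntas of degree at most $D$. By (6), $(v-\varepsilon)q$ is a conical junta of degree at most $126k$. The identity

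$$
\tfrac32\big(v-\tfrac\varepsilon3\big)=(v-\varepsilon)q+v\big(\tfrac32-q\big)+\varepsilon\big(q-\tfrac12\big)
$$

now proves the lemma. $\square$

It remains to prove the three claims.

*Proof of Claim 1.* There are at most $(2r\ell)^d\le\ell^{12k}$ patterns with $|\alpha|<d$. List the functions $b_j1_\alpha$ as $g_1,\dots,g_J$, where $J\le\ell^{13k}$. One of them is the constant 1.

Start with $X'=X$. While some set $\{x\in X':g_i(x)>0\}$ has measure strictly between $0$ and $1/(2J)$, remove that set from $X'$. Each index is used at most once, so the final $X'$ is nonempty. Let $\mathcal J$ be the set of indices $i$ for which $g_i$ does not vanish on all of $X'$. For $x\in X'$, let $N(x)=\{i:g_i(x)>0\}$, a nonempty subset of $\mathcal J$. For $i\in\mathcal J$ put

$$
\pi_i:=\frac1{|X|}\sum_{x\in X':\ i\in N(x)}\frac1{|N(x)|}\ \ge\ \frac1{2J^2}.
$$

Consider the smooth function

$$
\Psi(\theta):=\frac1{|X|}\sum_{x\in X'}\log\Big(\sum_{i\in\mathcal J}e^{\theta_i}g_i(x)\Big)-\sum_{i\in\mathcal J}\pi_i\theta_i,\qquad\theta\in\mathbb R^{\mathcal J}.
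$$

For each $x$, the logarithm is at least the average of $\theta_i+\log g_i(x)$ over $i\in N(x)$. After this substitution the terms in $\theta$ cancel, so $\Psi$ is bounded below. Hence $\Psi(\theta)+(4J^2)^{-1}\sqrt{1+\|\theta\|^2}$ has a minimizer $\theta$. At that point $|\partial_i\Psi|\le1/(4J^2)$ for all $i\in\mathcal J$.

Set $\rho=1/\sum_{i\in\mathcal J}e^{\theta_i}g_i$ on $X'$ and $\rho=0$ elsewhere. For $i\in\mathcal J$,

$$
e^{\theta_i}\rho g_i\le1,\qquad\mathbb E[e^{\theta_i}\rho g_i]=\pi_i+\partial_i\Psi\ge\frac1{4J^2}.
$$

For $i\notin\mathcal J$ we have $\rho g_i\equiv0$. Since $4J^2\le\ell^{27k}$, the claim follows. $\square$

*Proof of Claim 2.* Put $L=27k\log_2\ell$, so that $1\le L\le r\log_2\ell$. The hypercontractive inequality (see O'Donnell (2014, Chapter 9)) states that

$$
\sum_T\eta^{|T|}\hat g(T)^2\le\|g\|_{1+\eta}^2\qquad\text{for all } g:X\to\mathbb R\text{ and }0\le\eta\le1.
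$$

Let $\mu=\mu_{j,\alpha}$ for a live pair. By (4), $\mathbb E\mu^{1+1/L}\le2$. Taking $\eta=1/L$ gives

$$
\sum_TL^{-|T|}\hat\mu(T)^2\le4.\tag{9}
$$

Call a nonempty transversal $T$ *heavy* for $(j,\alpha)$ if it avoids the rows $I_\alpha$ and $|\hat\mu(T)|>(5r)^{-|T|}$. By (9), at most $4(25Lr^2)^p$ heavy sets have size $p$.

Given $j$ and $\sigma$, grow a tree of patterns from the empty pattern as follows. If $(j,\alpha)$ is live and $\sigma([r])$ contains a heavy set for it, choose one such set $T$. The children of $\alpha$ are then its $2^{|T|}$ extensions to $T$. Otherwise $\alpha$ is a leaf. Let $\mathcal L_j$ be the set of leaves. Their domains lie in $\sigma([r])$, and their indicators sum to 1. At a live leaf, the sum in (ii) is at most

$$
\Big(1+\frac1{5r}\Big)^r-1\le e^{1/5}-1<\frac14.
$$

It remains to bound the sizes of the leaves.

A *chain* for $j$ is a sequence of patterns $\emptyset=\alpha_0,\alpha_1,\dots,\alpha_h$ such that, for each $i<h$, the pair $(j,\alpha_i)$ is live and $\alpha_{i+1}$ extends $\alpha_i$ to a heavy set for that pair. Chains do not depend on $\sigma$, and every node of the tree is the end of a chain.

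A step that adds $p\ge1$ positions can be made in at most $2^p\cdot4(25Lr^2)^p\le(200Lr^2)^p$ ways. A positive integer $p$ has at most $2^p$ compositions. Hence at most $(400Lr^2)^p$ chains end in a pattern of size $p$. For uniformly random $\sigma$, the domain of such a pattern lies in $\sigma([r])$ with probability $\ell^{-p}$. The tree for $j$ therefore has a node of size $p$ with probability at most $\beta^p$, where

$$
\beta:=\frac{400Lr^2}{\ell}\le400\,\ell^{-1/4}\log_2\ell\le\ell^{-1/5}\le\frac1{16},
$$

provided $\ell_0$ is large enough.

The probability that some tree has a node of size at least $d$ is thus at most $2\ell^k\beta^{6k}\le2\ell^{-1/5}\le1/8$. The probability that the root of the tree for $j=0$ is not a leaf is at most $2\beta\le1/8$. Outside these two events, (i)–(iii) hold. $\square$

*Proof of Claim 3.* Define the subspace

$$
\mathcal V:=\operatorname{span}\{\rho\, b_j\chi_T:\ 0\le j\le R,\ T\text{ a transversal},\ |T|<r-D\}\subseteq L^2(X),
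$$

which does not depend on $\sigma$. There are $\binom rp\ell^{r-p}$ transversals of size $r-p$. Since $r/\ell\le\ell^{-3/4}\le1/2$,

$$
\frac{\dim\mathcal V}{\ell^r}\le\ell^k\sum_{p>D}\Big(\frac r\ell\Big)^p\le\ell^k\Big(\frac r\ell\Big)^D\le\ell^{-89k}.
$$

Let $\Pi$ be the orthogonal projection onto $\mathcal V$, and write $\chi_\sigma=\chi_{\sigma([r])}$. The $\ell^r$ functions $\chi_\sigma$ are orthonormal, so

$$
\sum_\sigma\|\Pi\chi_\sigma\|_2^2\le\operatorname{tr}\Pi=\dim\mathcal V.
$$

By Markov's inequality, $\|\Pi\chi_\sigma\|_2^2\le2\ell^{-89k}$ for at least half of all $\sigma$. For such a $\sigma$ put

$$
w:=\chi_\sigma\cdot(\chi_\sigma-\Pi\chi_\sigma)=1-\chi_\sigma\cdot\Pi\chi_\sigma.
$$

Then $\mathbb E(w-1)^2=\|\Pi\chi_\sigma\|_2^2$. If $|I|>D$, the set $\sigma([r]\setminus I)$ is a transversal of size less than $r-D$, so $\rho b_j\chi_{\sigma([r]\setminus I)}\in\mathcal V$. Therefore

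$$
\mathbb E[w\rho\, b_j\chi_{\sigma(I)}]=\big\langle\chi_\sigma-\Pi\chi_\sigma,\ \rho\, b_j\chi_{\sigma([r]\setminus I)}\big\rangle=0.\qquad\square
$$

### 4.2. Proof of Theorem 2.

We combine Lemma 1 with two known facts, whose short proofs we include. The first is essentially due to Hrubeš (2020). The second is the standard degree bound for parity equations on an expander (see Grigoriev (2001)).

Given $F:\{0,1\}^E\to\{0,1\}$, define a matrix with rows $g^1\in F^{-1}(1)$ and columns $g^0\in F^{-1}(0)$ by

$$
W^F(g^1,g^0):=\sum_{a\in E}g^1_a(1-g^0_a).
$$

**Claim 4.** *Suppose a monotone linear program of size at most $R$, in infimum or supremum form, separates a nonconstant $F$. Then for some $\varepsilon>0$ the matrix $W^F-\varepsilon$ is nonnegative and has nonnegative rank at most $R+2|E|+2$.*

For a set $S$ of vertices of a graph, let $\partial S$ be the set of edges with exactly one end in $S$. We use the existence of explicit cubic expanders (see Alon (2021)): there is a constant $h>0$ such that, for every large even $M$, one can construct a simple 3-regular graph on $[M]$ with

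$$
|\partial S|\ge h\min\{|S|,M-|S|\}\quad\text{for all }S\subseteq[M].
$$

Identify its edges with $[r]$, where $r=3M/2$. Fix signs $\gamma_1,\dots,\gamma_M$ whose product is $-1$, and consider the equations

$$
\zeta^{\partial\{c\}}=\gamma_c,\qquad c\in[M].\tag{10}
$$

They have no common solution in $\{-1,1\}^r$, since the product of the left-hand sides is 1. The number of violated equations,

$$
v(\zeta):=\sum_{c=1}^M\frac{1-\gamma_c\zeta^{\partial\{c\}}}2,
$$

is a conical junta of degree at most 3, and $v\ge1$. Let $\Delta$ be the largest integer smaller than $hM/3$.

**Claim 5.** *For large $M$ and every $\varepsilon>0$, the function $v-\varepsilon$ is not a conical junta of degree at most $\Delta$.*

*Proof of Theorem 2.* Take $\ell=r^4$ and $k=\lfloor(\Delta-3)/126\rfloor$. For large $M$, Lemma 1 and Claim 5 give

$$
\operatorname{rank}_+(W_v-\varepsilon)\ge\ell^k=r^{\Omega(r)}\qquad\text{for every }0<\varepsilon\le\min v.\tag{11}
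$$

By Claim 4, it suffices to find $W_v$ inside $W^F$, allowing repeated rows and columns. The embeddings follow the usual pattern (compare Raz and McKenzie (1999); Göös et al. (2018, 2019)).

(a) Let $M=M(n)$. Use as vertices the pairs $(c,\pi)$, where $c\in[M]$ and $\pi:\partial\{c\}\to[\ell]$. There are $M\ell^3\le n$ such pairs. The remaining vertices of $[n]$ will be isolated.

For $\sigma\in[\ell]^r$, let $G_\sigma$ consist of a clique on the $M$ vertices $(c,\sigma|_{\partial\{c\}})$.

For a table $x$, construct $H_x$ in two steps. First join $(c,\pi)$ and $(c',\pi')$ whenever $c\ne c'$ and the maps $\pi,\pi'$ agree on their common domain. Then, whenever the entries $(x_{i\pi(i)})_{i\in\partial\{c\}}$ violate equation $c$ of (10), delete all edges between $(c,\pi)$ and the vertices $(c+1,\pi')$. Here $c+1$ is read cyclically.

An $M$-clique of $H_x$ would have one vertex for each $c$, with consistent pointers. It would thus be the clique of some $G_\sigma$. However, $G_\sigma$ has exactly $v(x_\sigma)\ge1$ edges outside $H_x$, one for each violated equation. So $H_x$ has no $M$-clique, and $W^F(G_\sigma,H_x)=v(x_\sigma)$ for $F=\mathrm{CLIQUE}_{n,M}$. Since $r=\Theta(n^{1/13})$ and $|E|\le n^2$, part (a) follows from (11).

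(b) Let $M$ be the largest even integer with $r\ell=r^5\le n$. Write equations over $\mathbb F_2$ multiplicatively, and identify $r\ell$ of the $n$ variables with the positions of a table.

Let $g_\sigma$ be the system (10) with each $\zeta_i$ replaced by the variable in position $(i,\sigma_i)$. It has no solution. Let $g_x$ be the set of all equations satisfied by $x$, with the remaining variables set to 1. Then $W^F(g_\sigma,g_x)=v(x_\sigma)$ for $F=\mathrm{XOR}_n$. Since $r=\Theta(n^{1/5})$ and $|E|\le2n^3$, part (b) follows from (11). $\square$

*Proof of Claim 4.* Consider first the infimum form. There are finitely many inputs, so some real $\tau$ satisfies $\Phi(g^0)<\tau<\Phi(g^1)$ for all $g^0\in F^{-1}(0)$ and $g^1\in F^{-1}(1)$. For each $g^0$ choose $(u,t)\in Q$, depending on $g^0$, with

$$
\delta(g^0):=\tau-t-u\cdot g^0>0.
$$

Also choose a preimage of $(u,t)$ in the polyhedron that defines $Q$.

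For each $g^1$, the inequality $t+u\cdot g^1-\tau\ge0$ is valid on $Q$. By the affine form of Farkas' Lemma (see Schrijver (1986, Corollary 7.1h)), its left-hand side equals, on the polyhedron, a nonnegative combination of the constant 1 and the $R$ slacks. The coefficients depend only on $g^1$. Evaluating at the chosen preimages shows that the matrix with entries $t+u\cdot g^1-\tau$ has nonnegative rank at most $R+1$.

Let $A>0$ bound every coordinate of every chosen $u$. Then

$$
A\,W^F(g^1,g^0)-\delta(g^0)=(t+u\cdot g^1-\tau)+\sum_{a\in E}g^1_a\,(A-u_a)(1-g^0_a)+\sum_{a\in E}(1-g^1_a)\,u_ag^0_a.
$$

Because $0\le u_a\le A$, each term in the two sums is a nonnegative function of $g^1$ times a nonnegative function of $g^0$. Put $\varepsilon=\min_{g^0}\delta(g^0)/A$. Adding the nonnegative function $\delta(g^0)-A\varepsilon$ to both sides and dividing by $A$ proves the claim.

If $\Phi$ has the supremum form, then $g\mapsto-\Phi(\mathbf 1-g)$ has the infimum form and the same size. It separates the function $g\mapsto1-F(\mathbf 1-g)$, whose matrix is the transpose of $W^F$. $\square$

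*Proof of Claim 5.* Take $M>3$ large enough that $\Delta\ge3$. Call $I\subseteq[r]$ a *cut* if $I=\partial S$ for some $S$. The graph is connected, so $I$ determines $S$ up to complementation. If $|I|\le\Delta$, then by expansion exactly one of the two sides has fewer than $M/3$ vertices. Denote that side by $S_I$.

Define a linear functional $\Lambda$ on the polynomials of degree at most $\Delta$ by

$$
\Lambda(\zeta^I)=\begin{cases}\prod_{c\in S_I}\gamma_c&\text{if $I$ is a cut,}\\0&\text{otherwise.}\end{cases}
$$

Then $\Lambda(1)=1$ and $\Lambda(v)=0$, so $\Lambda(v-\varepsilon)<0$. It suffices to show that $\Lambda$ is nonnegative on the indicator of every subcube that fixes a set $B$ of at most $\Delta$ coordinates.

The cuts contained in $B$ form a group under symmetric difference. For two such cuts $I$ and $I'$, the set $S_I\triangle S_{I'}$ has boundary $I\triangle I'$, and its complement has more than $M/3$ vertices. Hence $S_I\triangle S_{I'}=S_{I\triangle I'}$, and $I\mapsto\Lambda(\zeta^I)$ is a character of the group. For $\xi\in\{-1,1\}^B$,

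$$
\Lambda\Big(\prod_{i\in B}\frac{1+\xi_i\zeta_i}2\Big)=2^{-|B|}\sum_{\text{cuts }I\subseteq B}\xi^I\Lambda(\zeta^I).
$$

The last sum is the sum of a character over a finite group, so it is nonnegative. $\square$

### 4.3. Proof of Theorem 3.

Write $M=M(n)$, and let $e_i$ be the $i$th unit vector. The uniform measure on the points $2ne_1,\dots,2ne_n$ prices the three vanilla calls on each asset at $2$, $1$ and $0$, and every pair call at $0$. So the quotes of every graph are arbitrage-free.

Under any measure consistent with the quotes, the cost of a super-replicating portfolio is at least the expected payoff of the basket call. In particular, $U(G)\ge0$.

Suppose $G$ has a clique $C$ on $M$ vertices. Put mass $1/n$ on $2n\sum_{i\in C}e_i$, mass $1/n$ on $2ne_i$ for each $i\notin C$, and the remaining mass on $0$. The vanilla prices are again $2$, $1$ and $0$. A pair call is worth 2 if the pair lies in $C$, and 0 otherwise. This measure is consistent with the quotes and prices the basket call at 2. Thus $U(G)\ge2$.

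Suppose instead that $G$ has no $M$-clique. For $s_i\ge0$, the portfolio payoff

$$
\psi(s_i):=s_i-2(s_i-n)^++2(s_i-2n)^+
$$

is the distance from $s_i$ to $\{0,2n\}$, and this portfolio costs 0. We show that, for all $s\in\mathbb R^n_+$,

$$
\Big(\sum_{i=1}^ns_i-\kappa\Big)^+\le\sum_{ij\notin G}(s_i+s_j-2n)^++n\sum_{i=1}^n\psi(s_i),\tag{12}
$$

where the first sum on the right runs over the non-edges of $G$.

Let $s\in\{0,2n\}^n$ have support $C$. Deleting one endpoint of each non-edge in $C$ leaves a clique, which has at most $M-1$ vertices. So $C$ contains at least $|C|-M+1$ non-edges, and (12) holds at $s$.

The basket payoff minus the sum of the pair calls is $n$-Lipschitz in each coordinate. Comparing an arbitrary $s$ with a nearest point of $\{0,2n\}^n$ therefore gives (12) in general. The right-hand side of (12) costs 0, so $U(G)=0$.

Now let $P$ have size at most $2^{n^{1/13}}$, and let $g$ be the edge indicator vector of $G$. The objective in (1) equals $t+u\cdot g$, where $u_{ij}\ge0$ is twice the purchased quantity of the pair call on $ij$, and $t$ is $z$ plus the net cost of the vanilla positions. Thus $G\mapsto U_P(G)$ is a monotone linear program of size at most $2^{n^{1/13}}+2m$.

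For large $n$, Theorem 2(a) shows that this program does not separate $\mathrm{CLIQUE}_{n,M}$. Hence there are graphs $G$ with an $M$-clique and $H$ without one such that $U_P(H)\ge U_P(G)$. If $P\subseteq SR$, then also $U_P(G)\ge U(G)\ge2$. $\square$

### 4.4. Proofs of the corollaries.

*Proof of Corollary 4.* Take the quotes of the graph $H$ in Theorem 3 and raise every ask by $\delta$. The quotes remain arbitrage-free, so $U\ge0$, and $U_P$ does not decrease. The hedge (12) buys at most $\binom n2+3n^2\le4n^2$ units in total, so it now costs at most $4n^2\delta$. $\square$

*Proof of Corollary 5.* Take the matrix $W_v$ of Section 4.2. For each $c\in[M]$ and each $\pi:\partial\{c\}\to[\ell]$, multiply the indicator that $\sigma$ extends $\pi$ by the indicator that the entries of $x$ selected by $\pi$ violate equation $c$. These products sum to $W_v$. Hence $\operatorname{rank}_+(W_v)\le M\ell^3\le r^{13}$.

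Suppose $W_v$ is a sum of $R$ entrywise positive rank-one matrices. Write one of them as $ab^{\mathsf T}$ with positive vectors $a$ and $b$. For small $\eta>0$,

$$
ab^{\mathsf T}-\eta^2\mathbf 1\mathbf 1^{\mathsf T}=(a-\eta\mathbf 1)b^{\mathsf T}+\eta\mathbf 1(b-\eta\mathbf 1)^{\mathsf T}
$$

is a sum of two nonnegative rank-one matrices. Thus $\operatorname{rank}_+(W_v-\eta^2)\le R+1$, and (11) gives $R\ge r^{\Omega(r)}$. $\square$
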